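# Inexactness Accelerates Decentralized Dual Gradient Tracking: Sharp Exponents for Every Mixing Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the inexact decentralized dual gradient tracking method (iDDGT) gains from solving its subproblems inexactly. Let $\kappa$ be the condition number of the dual problem. With the exact dual gradient, the method needs $\Omega(\kappa)$ iterations on every network. Suppose instead that each agent takes a suitable fixed number of warm-started gradient steps. Then the same outer iteration, without momentum or extrapolation, converges globally in $O(\kappa^{1/2})$, $O(\kappa^{2/3})$ or $O(\kappa^{3/4})$ iterations, up to a logarithmic factor. The three cases are a mixing matrix that is symmetric positive semidefinite, symmetric with a negative eigenvalue, or non-symmetric. Each exponent is sharp for every matrix in its class, and no linear subproblem solver improves it. With Chebyshev mixing, iDDGT attains the communication lower bound for the problem class.

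## I. Introduction

Resource allocation and vertical federated learning lead to the problem

$$
\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n A_ix_i=b. \tag{P1}
$$

Agent $i$ of a possibly directed network holds $f_i$ and $A_i\in\mathbb R^{p\times d_i}$. The dual of (P1) is a consensus problem, so gradient tracking applies to it [1], [2]. Each dual gradient, however, requires a local minimization.

Li and Su [1] introduced iDDGT, which performs this minimization approximately. They proved linear convergence on directed graphs with no rank condition on the constraints. Their guarantee amounts to $O(\kappa^2\delta^{-2}\log(1/\varepsilon))$ iterations, where $\delta$ is the spectral gap. Their experiments showed something this guarantee cannot explain: the inexact oracle allowed much larger step-sizes than the exact one and needed *fewer communication rounds*. Three questions follow.

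1. Is this a worst-case gain for general objectives, or a feature of particular instances?
2. How large is the gain, and how much local work maximizes it?
3. Does it survive on directed graphs?

Existing theory does not answer them. The analysis in [1] and classical analyses of the inexact Uzawa method [6], [7] bound the loss caused by inexact solves. The guarantees for the single-step framework NPGA [3] keep the step-size on the scale of the exact method. Accelerated methods for (P1) exist on undirected graphs [4], [5], and the one in [4] is optimal, but they use Nesterov's momentum.

The closest results on acceleration without momentum concern other settings. Relaxing the Uzawa method gives a square-root speed-up for centralized linear saddle-point systems [8]. Alternating descent-ascent is accelerated locally, and a global rate has been certified numerically for strongly convex-strongly concave problems with bilinear coupling [9]. In consensus optimization, local steps accelerate communication when their number is random [10], or when they are combined with a proximal term and extrapolation [11]. It is also known that directed edges can destabilize saddle-point flows [12].

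Our answer depends on one number attached to the mixing matrix $W$:

| Mixing matrix | $q(W)$ | Best iteration count, inexact oracle | Exact oracle |
|---|---|---|---|
| symmetric positive semidefinite | $1$ | $\Theta(\kappa^{1/2})$ | $\Omega(\kappa)$ |
| symmetric with a negative eigenvalue | $1/2$ | $\Theta(\kappa^{2/3})$ | $\Omega(\kappa)$ |
| non-symmetric | $1/3$ | $\Theta(\kappa^{3/4})$ | $\Omega(\kappa)$ |

The table omits logarithmic factors and constants that depend on $W$. Our contributions are the following.

1. We prove global linear convergence of iDDGT for any number of inner gradient steps and all smooth strongly convex objectives (Theorem 1). Tuning gives $O(\delta^{-1}\kappa^{1/(1+q)})$ iterations up to a logarithm. No rank condition is needed.
2. For every $W$ we construct a quadratic instance on which no step-size and no linear solver achieves a better exponent (Theorem 2). The solvers covered include any fixed number of accelerated gradient steps or Newton steps.
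3. We find the order of the largest stable step-size. After $s$ inner steps of size $\eta$, with $\mu s\eta\le1$ and $\mu$ the strong convexity constant, it is of order $(\mu s\eta)^{-q}$ times that of the exact method.
4. With several mixing rounds per iteration, the exponent is $1/2$ on every graph. On undirected graphs iDDGT then matches the communication lower bound of [4] (Corollary 2).

The upper bound uses a non-causal multiplier in the spirit of Zames and Falb [13], and the homotopy argument of Megretski and Rantzer [14].

## II. Preliminaries

*Notations:* $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ is the spectral norm of a matrix, and $\circ$ is the entrywise product. We write $\mathbf 1$ for the all-one vector and $J=\mathbf 1\mathbf 1^\top/n$. An $n\times n$ matrix also denotes its Kronecker product with $I_p$. The convex conjugate of $F$ is $F^*$. The letter $C$ denotes positive absolute constants that may change from line to line. We use the Koebe function

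$$K(w)=w(1-w)^{-2},\qquad |w|<1,$$

and apply it to matrices as well. Lemma 1 is standard, and all other lemmas are proved in the appendix.

**Lemma 1** (see [15, Section 2.1]). *If $\psi$ is convex and $l$-smooth, then*

$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac1{2l}|\nabla\psi(x')-\nabla\psi(x)|^2,$$

*and $x\mapsto x-\eta\nabla\psi(x)$ is nonexpansive for $0<\eta\le1/l$. Moreover, $\langle g,x\rangle\le\psi^*(g)+\psi(x)$, with equality at $g=\nabla\psi(x)$. If $\psi(0)=0$ and $\nabla\psi(0)=0$, then $\psi^*(g)\ge|g|^2/(2l)$.*

**Lemma 2.** *For every $\omega_0\in(0,1]$ there is a function $P:[-\pi,\pi]\to[0,1]$, equal to $1$ on $[-\omega_0,\omega_0]$, such that*

$$P(\omega)(e^{\mathrm i\omega}-1)=\sum_{j\in\mathbb Z}p_je^{\mathrm ij\omega},\qquad p_j\in\mathbb R,\qquad \sum_j|p_j|\le C\omega_0 .$$

## III. Algorithm Design

Let $A=[A_1,\dots,A_n]$, $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $f(\mathbf x)=\sum_if_i(x_i)$.

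**Assumption 1.** Problem (P1) is feasible, and every $f_i$ is $\mu$-strongly convex and $l$-smooth. There are constants $l_A\ge\mu_A>0$ such that $\|\mathbf A\|^2\le l_A$ and every nonzero eigenvalue of $AA^\top/n$ is at least $\mu_A$.

Put $\kappa_f=l/\mu$, $\kappa_A=l_A/\mu_A$ and $\kappa=\kappa_f\kappa_A$. Let $\mathbf x^*$ solve (P1), and let $\lambda^*$ be the unique multiplier in the column space $\operatorname{Col}(A)$.

We keep the outer iteration of [1] unchanged and use truncated gradient descent as the subproblem solver.

> **Algorithm 1: iDDGT with $s$ warm-started gradient steps**
>
> Agent $i$ sets $x_i^0=0$, $\lambda_i^0=0$ and $z_i^0=-b/n$. For $k=0,1,\dots$ it performs:
>
> 1. Starting from $x_i^k$, take $s$ gradient steps of size $\eta$ on $f_i(x_i)+\langle\lambda_i^k,A_ix_i\rangle$, and call the result $x_i^{k+1}$.
> 2. $z_i^{k+1}=\sum_jW_{ij}z_j^k+A_i(x_i^{k+1}-x_i^k)$.
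> 3. $\lambda_i^{k+1}=\sum_jW_{ij}(\lambda_j^k+\beta z_j^{k+1})$.

Bold letters denote stacked variables, so the last two steps read

$$\mathbf z^{k+1}=W\mathbf z^k+\mathbf A(\mathbf x^{k+1}-\mathbf x^k),\qquad \boldsymbol\lambda^{k+1}=W(\boldsymbol\lambda^k+\beta\mathbf z^{k+1}). \tag{1}$$

The local effort is measured by $\tau=s\eta$.

**Remark 1.** Suppose $W=J$ and every $f_i$ has Hessian $\mu I$. Eliminating $\mathbf x$ turns Algorithm 1 into the heavy-ball method on the dual, with momentum $(1-\eta\mu)^s$. Thus the unsolved part of the subproblem acts as momentum, and an exact solve removes it. This observation does not prove acceleration for general objectives, on which the heavy-ball method itself fails to accelerate [17].

## IV. Convergence Analysis

**Assumption 2.** $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$, and $V=W-J$ satisfies $\sigma=\|V\|<1$.

This covers the primitive doubly stochastic matrices with positive diagonal used in [1], and it allows negative entries. Put $\delta=1-\sigma$, and let $q=q(W)$ be as in the table of Section I.

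The next lemma is the source of the three exponents.

**Lemma 3.** *Let $\zeta=e^{\mathrm i\omega}$. Then $\|K(V/\zeta)\|\le\sigma/\delta^2$. The Hermitian part of $\mathrm i\sin\omega\,K(V/\zeta)$ is at least $-\rho(\omega)I$, where one may take*

- *(a) $\rho=0$ if $W$ is symmetric positive semidefinite;*
- *(b) $\rho=2|\zeta-1|^2/\delta^3$ if $W$ is symmetric;*
- *(c) $\rho=\sigma|\zeta-1|/\delta^2$ for any $W$.*

Let $\tilde\beta=\beta\tau l_A$ and $\tilde\mu=\tau\mu$. For a small absolute constant $c\in(0,1)$, fixed in the proof of Lemma 5, we impose the following.

**Step-size condition.** $0<\eta\le1/l$, $\ 0<\tilde\beta\le c\delta^2$, and at least one of the following holds:

- (a) $W$ is symmetric positive semidefinite;
- (b) $W$ is symmetric and $\tilde\beta^2\le c\delta^3\tilde\mu$;
- (c) $\sigma\tilde\beta^{3/2}\le c\delta^2\tilde\mu$.

Define

$$
N=\frac1\delta+\frac1{\tau\mu}+\frac l{\beta\mu_A},\qquad
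E_k=|\mathbf x^k-\mathbf x^*|^2+\frac\tau\beta|\boldsymbol\lambda^k-\mathbf 1\otimes\lambda^*|^2+\frac{\beta\tau}{\delta^2}|(I-J)\mathbf z^k|^2 .
$$

*Normalization.* Replace $f,A_i,b,\boldsymbol\lambda,\mathbf z$ by $\tau f,\ A_i/\sqrt{l_A},\ b/\sqrt{l_A},\ \tau\sqrt{l_A}\boldsymbol\lambda,\ \mathbf z/\sqrt{l_A}$. This turns $(\mu,\eta,\beta)$ into $(\tilde\mu,1/s,\tilde\beta)$. It does not change $\mathbf x^k$, $N$, $E_k$ or the step-size condition. In Lemmas 4 and 5 and the proof of Theorem 1 we therefore assume $\tau=l_A=1$.

Introduce the errors $x^k=\mathbf x^k-\mathbf x^*$, $\lambda^k=\boldsymbol\lambda^k-\mathbf 1\otimes\lambda^*$ and $z^k=(I-J)\mathbf z^k$, and let

$$F(x)=f(\mathbf x^*+x)-f(\mathbf x^*)-\langle\nabla f(\mathbf x^*),x\rangle .$$

Both $F$ and $F^*$ are nonnegative. Induction in (1) gives $J\mathbf z^k=J\mathbf Ax^k$. Put $u^k=\mathbf A^\top\lambda^k$, and denote the inner iterates by $x^{k,t}$, with $x^{k,0}=x^k$ and $x^{k,s}=x^{k+1}$. With $g^{k,t}=\nabla F(x^{k,t})$, the algorithm becomes

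$$
\begin{aligned}
x^{k,t+1}&=x^{k,t}-(g^{k,t}+u^k)/s,\\
z^{k+1}&=Vz^k+(I-J)\mathbf A(x^{k+1}-x^k),\\
\lambda^{k+1}&=J\lambda^k+\beta J\mathbf Ax^{k+1}+V(\lambda^k+\beta z^{k+1}).
\end{aligned}\tag{2}
$$

We study (2) from every initial state in the invariant subspace

$$\mathcal S=\{(x,\lambda,z):J\lambda\in\operatorname{Col}(J\mathbf A),\ Jz=0\},$$

which contains the initial state of Algorithm 1.

Two averages of gradients summarize the whole inner loop. Let $\pi_t=t/s^2+1/(2s)$ for $1\le t<s$, and $\pi_s=1/s$. These weights sum to one. Define

$$
g^k=\frac1s\sum_{t=0}^{s-1}g^{k,t},\qquad y^k=\sum_{t=1}^s\pi_tg^{k,t},\qquad D_k=F(x^k)+\frac1s\sum_{t=0}^{s-1}F^*(g^{k,t}),
$$

and $d^k=x^{k+1}-x^k=-g^k-u^k$.

**Lemma 4.** *Under Assumption 1 and the step-size condition,*

$$F(x^{k+1})-F(x^k)+\tfrac12|d^k|^2+\tfrac13|y^k+u^k|^2\le-\langle u^k,d^k\rangle, \tag{3}$$

$$D_k+2\big(F(x^{k+1})-F(x^k)\big)\le\langle g^k,x^k\rangle+2\langle y^k,d^k\rangle-|y^k-g^k|^2, \tag{4}$$

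$$\tfrac\mu2|x^k|^2+\tfrac1{2l}|g^k|^2\le D_k\le ClE_k. \tag{5}$$

The key lemma compares the tail of a trajectory with the whole trajectory. Let $T_m=\sum_{k\ge m}(D_k+E_k/N)$.

**Lemma 5.** *Suppose Assumptions 1 and 2 and the step-size condition hold. If a trajectory of (2) in $\mathcal S$ has $T_0<\infty$, then for every integer $m\ge1$,*

$$T_m\le\frac{T_0}4+C\Big(\frac Nm+\frac{N^2}{m^2}\Big)\sqrt{T_0(T_0-T_{m+1})}.$$

**Theorem 1.** *Under Assumptions 1 and 2 and the step-size condition, Algorithm 1 satisfies*

$$E_k\le CN^6e^{-k/(CN)}E_0\qquad\text{for all }k\ge0. \tag{6}$$

*In particular, $E_k\le\varepsilon E_0$ after $O(N\log(N/\varepsilon))$ iterations.*

*Proof.* Call (2) *stable* if all its trajectories in $\mathcal S$ decay geometrically. We first prove (6) for stable systems, and then prove stability.

For a stable system, $T_0<\infty$ by (5). Lemma 5 with $m=1$, together with $T_0\le T_1+(T_0-T_2)$, gives $T_0\le CN^4(T_0-T_2)$.

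By nonexpansiveness, $|x^1|\le|x^0|+|u^0|$. Hence (2) and $\beta\le\delta^2$ give $E_1\le CE_0$. Since $l\le N$, (5) yields $T_0-T_2\le CNE_0$. Therefore $T_0\le CN^5E_0$.

Now take $m=\lceil C'N\rceil$ with a large absolute constant $C'$. Lemma 5 gives $T_m\le T_0/2$. The same holds for every time shift of the trajectory, so

$$E_k\le NT_k\le N2^{-\lfloor k/m\rfloor}T_0 .$$

This proves (6).

To prove stability, first replace $F$ by $F_0(x)=\mu|x|^2/2$. The system is then linear. At $\beta=0$ its matrix is block triangular in the variables $(J\lambda,(I-J)\lambda,x,z)$, with diagonal blocks $I$, $V$, $(1-\mu/s)^sI$ and $V$.

The eigenvalue $1$ is semisimple, with eigenvectors $(J\lambda,0,-\mathbf A^\top J\lambda/\mu,0)$. All other eigenvalues lie in the open unit disc. By first-order perturbation theory [16, Chapter II], the eigenvalue $1$ splits into eigenvalues $1-\beta\nu/\mu+o(\beta)$. Here $\nu$ ranges over the eigenvalues of $J\mathbf A\mathbf A^\top J$ on $\operatorname{Col}(J\mathbf A)$, all of which are positive. So the linear system is stable for some step-size $\beta_0\in(0,\beta]$.

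Increase the step-size linearly from $\beta_0$ to $\beta$, and then deform $F_0$ linearly into $F$. Let $\Phi_\vartheta$, $\vartheta\in[0,1]$, be the resulting one-step maps on $\mathcal S$. The hypotheses of Lemma 5 hold along this path, with $N$ bounded and the norms $\sqrt E$ uniformly equivalent. By the first part of the proof, there is a single integer $k_0$ such that every stable $\Phi_\vartheta$ satisfies

$$|\Phi_\vartheta^{k_0}(\xi)|\le|\xi|/4\qquad\text{for all }\xi\in\mathcal S.$$

The maps are uniformly Lipschitz and fix $0$. They also satisfy $|\Phi_\vartheta(\xi)-\Phi_{\vartheta'}(\xi)|\le M|\vartheta-\vartheta'||\xi|$ for some $M$. Hence there is a fixed $\epsilon_0>0$ with the following property: if $\Phi_\vartheta$ is stable and $|\vartheta'-\vartheta|\le\epsilon_0$, then $|\Phi_{\vartheta'}^{k_0}(\xi)|\le|\xi|/2$, so $\Phi_{\vartheta'}$ is stable. Finitely many such steps lead from $\Phi_0$ to $\Phi_1$. ∎

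**Corollary 1.** *Choose*

$$\tau=\frac{\delta}{\mu}\kappa^{-1/(1+q)},\qquad s=\lceil\tau l\rceil,\qquad\eta=\frac\tau s,\qquad\beta=\frac{c\delta\mu}{l_A}\kappa^{q/(1+q)}.$$

*Then (6) holds with $N\le C\kappa^{1/(1+q)}/\delta$.*

*Proof.* We have $\tilde\mu=\delta\kappa^{-1/(1+q)}$. For $q=1,\frac12,\frac13$, the value of $\tilde\beta$ is $c\delta^2$, $c\delta^2\kappa^{-1/3}$, $c\delta^2\kappa^{-1/2}$, respectively. These values satisfy (a), (b) and (c), respectively. Each term of $N$ is at most $\kappa^{1/(1+q)}/(c\delta)$. ∎

**Corollary 2.** *Allow several communication rounds for each multiplication by the mixing matrix.*

1. *Let the graph be undirected and connected. Let $\kappa_W$ be the ratio of the largest to the smallest nonzero eigenvalue of its Laplacian $\mathcal L$. Then iDDGT reaches $E_k\le\varepsilon E_0$ with $O(\sqrt\kappa\log(\kappa/\varepsilon))$ multiplications by $A_i$ and $A_i^\top$, and $O(\sqrt{\kappa\kappa_W}\log(\kappa/\varepsilon))$ rounds.*
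2. *For any $W$ satisfying Assumption 2, $O(\delta^{-1}\sqrt\kappa\,\log(2\kappa)\log(\kappa/\varepsilon))$ rounds suffice.*

*Proof.* 1) There is a polynomial $\mathcal P$ of degree $\lceil\sqrt{\kappa_W}\rceil$ with $\mathcal P(0)=0$ that maps the nonzero eigenvalues of $\mathcal L$ into $[11/15,19/15]$ [4, Lemma 3]. The matrix $I-\frac{15}{19}\mathcal P(\mathcal L)$ is symmetric positive semidefinite and has $\sigma\le8/19$. Apply Corollary 1 to it.

2) Use $W^j$ with $j=\lceil\delta^{-1}\ln(2\sqrt\kappa)\rceil$, so that $\|W^j-J\|\le1/(2\sqrt\kappa)$. Then $\tilde\mu=\kappa^{-1/2}$ and $\tilde\beta=c/4$ satisfy condition (c), and $N\le C\sqrt\kappa$. ∎

**Remark 2.** For first-order decentralized methods, [4, Theorem 2] gives worst-case lower bounds of $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix multiplications and $\Omega(\sqrt{\kappa\kappa_W}\log(1/\varepsilon))$ rounds. Part 1 matches both when $\varepsilon\le1/\kappa$. The number of gradient evaluations in part 1 is $O((\kappa_f+\sqrt\kappa)\log(\kappa/\varepsilon))$, which does not match the optimal $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ of [4].

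## V. Worst-Case Instances

We now allow other solvers in step 1. Call a solver *linear* if there is a real function $r$ with the following property. On a quadratic subproblem with Hessian $H$ and minimizer $x^\circ$, the solver returns $x^\circ+r(H)(x_i^k-x^\circ)$.

Examples are any fixed number of gradient steps, accelerated gradient or heavy-ball steps restarted at $x_i^k$, damped Newton steps, and proximal steps. The exact solver has $r=0$.

Let $\theta=\limsup_k|\mathbf x^k-\mathbf x^*|^{1/k}$. When $\theta<1$, put $\mathcal N=1/(1-\theta)$. Up to a constant, $\mathcal N$ is the asymptotic number of iterations per digit of accuracy. Theorem 1 gives $\mathcal N\le CN$ for Algorithm 1.

The matrix function

$$M(\zeta)=(\zeta-1)^2W(\zeta I-W)^{-2}=J+\frac{(\zeta-1)^2}{\zeta}K(V/\zeta)$$

describes the network. The next lemma locates an unstable mode whenever $q<1$.

**Lemma 6.** *Suppose $q(W)<1$. There are constants $t_0,c_0>0$ and a Hermitian positive semidefinite matrix $G$, with nonzero eigenvalues in $[1/4,1]$, that have the following property. Whenever $0<t\le t_0$ and $0<a\le c_0t^{2/(1-q)}$, there are $\zeta_0$ with $|\zeta_0|>1$ and $\ell\in\mathbb C^n$ with $\ell^\top\mathbf 1\ne0$ such that*

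$$\ell^\top\Big[\frac{(\zeta_0-1+a)(\zeta_0-1)}{\zeta_0}I+t^2M(\zeta_0)\circ(nG)\Big]=0 .$$

**Theorem 2.** *For every $W$ satisfying Assumption 2, there are constants $\kappa_W^0\ge1$ and $C_W>0$ with the following property. For all $l\ge\mu>0$ and all $l_A,\mu_A>0$ with $\kappa_A\ge\kappa_W^0$, there is a quadratic instance satisfying Assumption 1 on which every linear solver and every $\beta>0$ with $\theta<1$ obey*

$$\beta\le C_W\,\big(1-r(\mu)\big)^{-q}\,\frac\mu{l_A},\qquad\mathcal N\ge\Big(\frac\kappa{2C_W}\Big)^{1/(1+q)}. \tag{7}$$

*For the exact solver, $\beta<2\mu/l_A$ and $\mathcal N\ge\kappa/4$. If $W$ is symmetric positive semidefinite, one may take $\kappa_W^0=1$, and in addition $\mathcal N\ge\sqrt\kappa/(6\delta)$.*

*Proof.* The instance is a direct sum of blocks with separate variables and separate constraints. In a block $(h,\Gamma,v)$, agent $i$ has a scalar variable $x_i$ and the cost $\frac h2|x_i-v_i|^2$. The constraint is $\sum_ia_ix_i=0$, where the vectors $a_i$ have Gram matrix $\Gamma_{ij}=a_i^*a_j$. Complex blocks are made real by identifying $\mathbb C$ with $\mathbb R^2$.

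Assumption 1 holds if, in every block, $h\in[\mu,l]$, $\Gamma_{ii}\le l_A$, and the nonzero eigenvalues of $\Gamma$ are at least $n\mu_A$.

The blocks evolve independently from the zero state. Let $X(\zeta)=\sum_{k\ge0}\mathbf x^k\zeta^{-k}$ be the transform of the primal iterates in one block. By (1), the sequence $(a_i^*\lambda_i^k)_i$ has transform $\beta\frac\zeta{\zeta-1}(M(\zeta)\circ\Gamma)X$. With $r=r(h)$, the solver update therefore gives

$$\Big[\frac{(\zeta-r)(\zeta-1)}\zeta I+\frac{(1-r)\beta}hM(\zeta)\circ\Gamma\Big]X(\zeta)=(1-r)v. \tag{8}$$

Assume $\theta<1$. Then the transform of the error is analytic for $|\zeta|>\theta$, and $X$ is analytic for $|\zeta|>1$.

We also use an elementary fact. If a polynomial $R$ has all its roots in $|\zeta|\le\theta$, then

$$|R'(1)/R(1)|\le\mathcal N\deg R. \tag{9}$$

Put $a=1-r(\mu)$ and $B=\beta l_A/\mu$.

*Blocks $(\mu,0,\mathbf 1)$ and $(l,0,\mathbf 1)$.* The errors are $-r(\mu)^k\mathbf 1$ and $-r(l)^k\mathbf 1$. Hence $|r(\mu)|\le\theta$ and $|r(l)|\le\theta$. In particular, $0<a<2$ and $\mathcal N\ge1/a$.

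*Block $(\mu,l_A\mathbf 1\mathbf 1^\top,\mathbf 1)$.* The solution is $0$. Equation (8) gives $X=a\zeta\mathbf 1/R(\zeta)$, where

$$R(\zeta)=(\zeta-1+a)(\zeta-1)+aB\zeta .$$

Both roots lie in the open unit disc, so $R(-1)>0$. This means

$$aB<2(2-a)<4. \tag{10}$$

*Block $(l,\mu_A\mathbf 1\mathbf 1^\top,\mathbf 1)$.* The same computation applies, with $a$ replaced by $1-r(l)$ and $B$ by $B/\kappa$. Here $R'(1)/R(1)=1+\kappa/B$, so (9) gives

$$\mathcal N\ge\kappa/(2B). \tag{11}$$

For the exact solver, $a=1$. Then (10) gives $B<2$, and (11) gives $\mathcal N\ge\kappa/4$.

*Last block when $q<1$.* Take $G$, $t_0$ and $c_0$ from Lemma 6. Let $\epsilon=\min\{1/n,t_0^2/4\}$ and $\kappa_W^0=4/\epsilon$. The block $(\mu,\epsilon l_AnG,\mathbf 1)$ is then admissible.

Put $t^2=\epsilon aB$, so that $t\le t_0$ by (10). Suppose that $a\le c_0t^{2/(1-q)}$. Evaluating (8) at $\zeta_0$ and multiplying by $\ell^\top$ gives $0=a\,\ell^\top\mathbf 1$, a contradiction. Hence

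$$\epsilon aB=t^2<(a/c_0)^{1-q},$$

that is, $B\le C_Wa^{-q}$. For $q=1$ the same bound follows from (10), with $C_W=4$. This proves the first part of (7).

For the second part, (11) and $a\ge1/\mathcal N$ give

$$\mathcal N\ge\frac{\kappa a^q}{2C_W}\ge\frac{\kappa\,\mathcal N^{-q}}{2C_W}.$$

*Last block when $q=1$.* We already have $\mathcal N^2\ge\kappa/8$, which proves the final claim if $\sigma<1/2$. Otherwise, let $v\ne0$ satisfy $Wv=\sigma v$, and add the block $(\mu,l_A\mathbf 1\mathbf 1^\top,v)$. Its solution is $v$, and (8) gives

$$X=\frac{a\zeta(\zeta-\sigma)^2v}{(\zeta-1)R(\zeta)},\qquad R(\zeta)=(\zeta-1+a)(\zeta-\sigma)^2+aB\sigma\zeta(\zeta-1).$$

Since $R(1)\ne0$ and $R(\sigma)\ne0$, every nonzero root of $R$ is a pole of the error transform. Thus (9) gives $3\mathcal N\ge R'(1)/R(1)\ge B\sigma/\delta^2$. Multiplying by (11) yields $\mathcal N^2\ge\kappa/(12\delta^2)$. ∎

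**Remark 3.** For Algorithm 1 with $\eta\le1/l$ and $\tau\mu\le1$, we have $\tau\mu/2\le1-r(\mu)\le\tau\mu$. Every $\beta\le c\delta^2(\tau\mu)^{-q}\mu/l_A$ satisfies the step-size condition. So, for fixed $W$ and $\kappa_A\ge\kappa_W^0$, the largest step-size that works on all instances has order

$$(\tau\mu)^{-q}\,\mu/l_A .$$

With the best step-size, the worst-case value of $\mathcal N$ has order

$$\frac1{\tau\mu}+\kappa(\tau\mu)^q .$$

The first term is the cost of too little local work, and the second is the cost of too much. For bounded $\kappa_A$, a single gradient step and an exact solve both cost $\Omega(\kappa_f)$ iterations. The best number of inner steps is of order $\kappa_f^{q/(1+q)}$.

**Remark 4.** If a symmetric $W$ has a negative eigenvalue, replacing it by $(I+W)/2$ lowers the exponent from $2/3$ to $1/2$ without extra communication per iteration. On the other hand, suppose the bidirectional edges of a directed graph do not connect all agents. Then every admissible $W$ supported on that graph is non-symmetric, and no choice of weights improves the exponent $3/4$.

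## VI. Conclusion

An inexact oracle makes dual gradient tracking polynomially faster on every network satisfying Assumption 2. The optimal exponent is $1/2$, $2/3$ or $3/4$, determined by the symmetry and the spectral sign of the mixing matrix. Truncated gradient descent attains it.

The lower bounds concern linear solvers, and do not cover adaptive stopping rules or solvers that keep additional state between iterations. The dependence on $\delta$ is proved sharp only in the positive semidefinite case, and the absolute constants have not been optimized. It remains open whether an accelerated inner solver can reduce the gradient count while keeping the optimal number of rounds.

## References

[1] J. Li and H. Su, "Decentralized constraint-coupled optimization with inexact oracle," arXiv:2309.06330, 2023.

[2] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

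[3] J. Li and H. Su, "NPGA: A unified algorithmic framework for decentralized constraint-coupled optimization," arXiv:2205.11119.

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[5] J. Li and V. Lau, "Accelerated decentralized constraint-coupled optimization: A dual² approach," arXiv:2505.03719.

[6] H. C. Elman and G. H. Golub, "Inexact and preconditioned Uzawa algorithms for saddle point problems," *SIAM J. Numer. Anal.*, vol. 31, 1994.

[7] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, "Analysis of the inexact Uzawa algorithm for saddle point problems," *SIAM J. Numer. Anal.*, vol. 34, 1997.

[8] Z.-Z. Bai, B. N. Parlett, and Z.-Q. Wang, "On generalized successive overrelaxation methods for augmented linear systems," *Numer. Math.*, vol. 102, 2005.

[9] G. Zhang, Y. Wang, L. Lessard, and R. Grosse, "Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization," *AISTATS*, 2022.

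[10] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" arXiv:2202.09357.

[11] A. Sadiev, D. Kovalev, and P. Richtárik, "Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox," arXiv:2207.03957.

[12] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[14] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[15] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

[16] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1995.

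[17] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

## Appendix

### Proof of Lemma 2

Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $P(\omega)=\chi(\omega/\omega_0)$. Its Fourier coefficients are $\omega_0\varphi(\omega_0j)$, where $\varphi$ is the inverse Fourier transform of $\chi$, a real Schwartz function. Thus

$$p_j=\omega_0\big(\varphi(\omega_0(j-1))-\varphi(\omega_0j)\big),\qquad\sum_j|p_j|\le\omega_0\int_{\mathbb R}|\varphi'| . \qquad∎$$

### Proof of Lemma 3

The norm bound follows from $\|(I-V/\zeta)^{-1}\|\le1/\delta$. Together with $|\sin\omega|\le|\zeta-1|$, it gives (c).

If $W$ is symmetric, diagonalize $V$ orthogonally. For an eigenvalue $w$ of $V$,

$$\operatorname{Re}\big[\mathrm i\sin\omega\,K(w/\zeta)\big]=\frac{w(1-w^2)\sin^2\omega}{|\zeta-w|^4}.$$

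This is nonnegative for $w\ge0$, which gives (a). Its modulus is at most $2\sin^2\omega/(1-|w|)^3$, which gives (b). ∎

### Proof of Lemma 4

Drop the index $k$. Write $x_t=x^{k,t}$, $\psi=F+\langle u,\cdot\rangle$ and $v_t=\nabla\psi(x_t)=g^{k,t}+u$. Recall that $\eta=1/s\le1/l$. Lemma 1, applied at the base point $x_{t+1}$, gives

$$\psi(x_t)-\psi(x_{t+1})\ge\eta\langle v_{t+1},v_t\rangle+\tfrac\eta2|v_t-v_{t+1}|^2=\tfrac\eta2\big(|v_t|^2+|v_{t+1}|^2\big). \tag{12}$$

Sum over $t$ and use $|d|^2\le\eta\sum_{t<s}|v_t|^2$ to obtain

$$F(x_s)-F(x_0)\le-\langle u,d\rangle-\tfrac12|d|^2-\tfrac\eta2\sum_{t=1}^s|v_t|^2. \tag{13}$$

Since $\pi_t\le3\eta/2$, Jensen's inequality gives (3).

For $0\le t<s$, the equality case in Lemma 1 gives

$$F^*(g^{k,t})+F(x_s)-\langle g^{k,t},x_s\rangle=\psi(x_s)-\psi(x_t)+\eta\sum_{j=t}^{s-1}\langle v_t,v_j\rangle .$$

Average over $t$, apply (12), and use

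$$2\eta^2\sum_{t\le j<s}\langle v_t,v_j\rangle=|d|^2+\eta^2\sum_{t<s}|v_t|^2 .$$

The result is

$$D_k-F(x_0)+F(x_s)\le\langle g,x_s\rangle+\tfrac12|d|^2-\eta^2\sum_{t=1}^{s-1}t|v_t|^2-\tfrac\eta2|v_s|^2 .$$

Add (13). The total coefficient of $|v_t|^2$ is $-\pi_t$, so Jensen's inequality gives

$$D_k+2\big(F(x_s)-F(x_0)\big)\le\langle g,x_s\rangle-\langle u,d\rangle-|y+u|^2 .$$

Substituting $x_s=x_0+d$ and $u=-g-d$ yields (4).

The lower bound in (5) follows from strong convexity, Lemma 1 and Jensen's inequality. For the upper bound, $F(x_t)+F^*(g^{k,t})=\langle g^{k,t},x_t\rangle\le l|x_t|^2$. Nonexpansiveness gives $|x_t|\le|x_0|+|u|\le2\sqrt{E_k}$. ∎

### Proof of Lemma 5

We multiply the trajectory by a ramp that vanishes at time zero and work with Fourier transforms. We will choose an absolute constant $\omega_0\in(0,1]$, and then $c\le\omega_0^2/30$. The constants $C$ below depend on neither choice.

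**Step 0: The weighted system.** Let $w_k=\min\{1,k/m\}$ for $k\ge0$, and $w_k=0$ for $k<0$. Define

$$\mathcal E=\sqrt{NT_0},\qquad e=\frac{\sqrt{N(T_0-T_{m+1})}}m,\qquad\Delta=\Big(\frac Nm+\frac{N^2}{m^2}\Big)\sqrt{T_0(T_0-T_{m+1})}.$$

We repeatedly use

$$e\mathcal E\le\Delta,\qquad Ne^2\le\Delta,\qquad N\ge\max\Big\{\frac1\delta,\frac1\mu,\frac l{\beta\mu_A}\Big\},\qquad N^2\ge\frac1{\beta\mu_A}.$$

Summation by parts gives

$$\sum_kw_k^2\big(F(x^{k+1})-F(x^k)\big)\ge-\frac2m\sum_{k=1}^mF(x^k)\ge-\frac{2\Delta}N. \tag{14}$$

For a sequence $(a^k)$, write $\hat a(\omega)=\sum_kw_ka^k\zeta^{-k}$, where $\zeta=e^{\mathrm i\omega}$. For such functions, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and the real part of the inner product of $L^2(d\omega/2\pi)$. Parseval's identity and (3) give

$$\|\hat x\|,\ \|\hat d\|,\ \|\hat g\|,\ \|\hat y\|\le C\mathcal E,\qquad\|\hat u\|\le\|\hat\lambda\|\le\sqrt\beta\,\mathcal E .$$

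Multiply the outer recursions in (2) by $w_{k+1}$. The increments $w_{k+1}-w_k$ equal $1/m$ for $0\le k<m$ and vanish otherwise. We obtain

$$(\zeta-1)\hat x=\hat d+e_1,\qquad\hat d=-\hat g-\hat u, \tag{15}$$

$$(\zeta-1)J\hat\lambda=\beta\zeta J\mathbf A\hat x+\sqrt\beta\,e_2, \tag{16}$$

with $\|e_1\|,\|e_2\|\le e$. The other two components satisfy

$$(\zeta I-V)\hat z=(\zeta-1)(I-J)\mathbf A\hat x+e',\qquad(\zeta I-V)(I-J)\hat\lambda=\beta\zeta V\hat z+e'',$$

with $\|e'\|\le2\delta e/\sqrt\beta$ and $\|e''\|\le\sqrt\beta\,e$. Write $\mathcal K=K(V/\zeta)$. Since $\|(\zeta I-V)^{-1}\|\le1/\delta$, it follows that

$$\|\hat z\|\le\frac{\|(\zeta-1)\hat x\|}\delta+\frac{2e}{\sqrt\beta},\qquad(I-J)\hat\lambda=\beta(\zeta-1)\mathcal K\mathbf A\hat x+e_3, \tag{17}$$

where $\|e_3\|\le3\sqrt\beta\,e/\delta\le3e$. Note also that $\beta\|\mathcal K\|\le c$. Finally, put $D_w=\sum_kw_k^2D_k$.

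**Step 1: The primal variable changes slowly.** Multiply (3) by $w_k^2$, sum, and use (14). This gives $\frac12\|\hat d\|^2\le-(\hat u,\hat d)+2\Delta/N$.

Split $\hat u=\mathbf A^\top J\hat\lambda+\mathbf A^\top(I-J)\hat\lambda$. By (15)–(17),

$$|(\mathbf A^\top J\hat\lambda,\hat d)|\le\|(\zeta-1)J\hat\lambda\|\,\|\hat x\|+\sqrt\beta\,\mathcal Ee\le\beta\|\hat x\|^2+2\delta\Delta,$$

$$|(\mathbf A^\top(I-J)\hat\lambda,\hat d)|\le(c\|\hat d\|+4e)\|\hat d\|.$$

Absorb the terms in $\|\hat d\|$ and use $e^2\le\Delta/N\le\delta\Delta$. Then

$$\|(\zeta-1)\hat x\|^2\le C\big(\beta\|\hat x\|^2+\delta\Delta\big). \tag{18}$$

**Step 2: $D_w$ controls the whole state.** We show that

$$\sum_kw_k^2E_k\le CN(D_w+\Delta). \tag{19}$$

By (5), $\|\hat x\|^2\le2D_w/\mu\le2ND_w$ and $\|\hat g\|^2\le2lD_w$. By (17) and (18),

$$\frac\beta{\delta^2}\|\hat z\|^2+\frac{\|(I-J)\hat\lambda\|^2}\beta\le C\Big(\frac\beta{\delta^4}\|(\zeta-1)\hat x\|^2+\frac{e^2}{\delta^2}\Big)\le C\big(\|\hat x\|^2+N\Delta\big).$$

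It remains to bound $J\hat\lambda$. Let $\hat v=(J\mathbf A)^+J\hat\lambda$, where $^+$ denotes the pseudoinverse. The nonzero singular values of $J\mathbf A$ are at least $\sqrt{\mu_A}$, and the trajectory lies in $\mathcal S$. Hence $J\mathbf A\hat v=J\hat\lambda$ and, using (16),

$$\|\hat v\|\le\|J\hat\lambda\|/\sqrt{\mu_A},\qquad\|(\zeta-1)\hat v\|\le\beta\|\hat x\|+\sqrt{\beta/\mu_A}\,e .$$

Equations (15) and (17) give

$$\mathbf A^\top J\hat\lambda=-\hat g-(\zeta-1)(I+\beta\mathbf A^\top\mathcal K\mathbf A)\hat x+e_1-\mathbf A^\top e_3 .$$

Pairing this with $\hat v$ yields

$$\|J\hat\lambda\|^2\le\frac{\|J\hat\lambda\|}{\sqrt{\mu_A}}\big(\|\hat g\|+4e\big)+2\Big(\beta\|\hat x\|+\sqrt{\beta/\mu_A}\,e\Big)\|\hat x\| .$$

By Young's inequality,

$$\frac{\|J\hat\lambda\|^2}\beta\le C\Big(\frac{lD_w+e^2}{\beta\mu_A}+\|\hat x\|^2\Big)\le CN(D_w+\Delta).$$

This proves (19).

**Step 3: The multiplier.** Take $P$ and $(p_j)$ from Lemma 2. Define

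$$b_j=3(|p_j|+|p_{j+1}|),\qquad Q_j=2(b_j+b_{-j}),\qquad Q(\omega)=\sum_jQ_j\zeta^j .$$

The function $Q$ is real, and $\sum_jQ_j\le C\omega_0$. For small $\omega_0$ we therefore have $0\le1-Q\le2$. Moreover,

$$Q(\omega)\frac{1+\zeta}2=\sum_j\tilde Q_j\zeta^j,\qquad\tilde Q_j=\frac{Q_j+Q_{j-1}}2\ge b_j .$$

Put $\tilde x=(1+\zeta)\hat x/2=\hat x+(\hat d+e_1)/2$ and $\hat h=2\hat y-\hat g/2$. Multiply (4) by $w_k^2$ and sum. Using (14) and (15), we get

$$D_w\le I_1+I_2+I_3+C\Delta, \tag{20}$$

where

$$
\begin{aligned}
I_1&=(\hat h,(1-P)\hat d)-\|\hat y-\hat g\|^2,\\
I_2&=(\hat h,P(\zeta-1)\hat x)+(\hat g,Q\tilde x),\\
I_3&=(\hat g,(1-Q)\tilde x).
\end{aligned}
$$

*Bound on $I_1$.* We have $\hat h=2(\hat y-\hat g)-\frac32(\hat d+\hat u)$ and $0\le1-P\le1$. Completing the square in $\hat y-\hat g$ bounds the integrand of $I_1$ by

$$(1-P)\big(-\tfrac12|\hat d|^2+\tfrac32|\hat u||\hat d|\big).$$

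Where $P\ne1$, we have $|\zeta-1|\ge\omega_0/2$. There, (15)–(17) and $\beta\le c\le\omega_0^2/30$ give

$$|\hat u|\le\Big(\frac{4\beta}{\omega_0^2}+c\Big)|(\zeta-1)\hat x|+|e_2|+|e_3|\le\frac{|\hat d|}6+|e_1|+|e_2|+|e_3| .$$

Completing the square in $|\hat d|$ gives $I_1\le Ce^2\le C\Delta$.

*Bound on $I_2$.* By the definitions of $y^k$ and $g^k$,

$$2y^k-\frac{g^k}2=\frac1s\sum_{t=0}^s\alpha_tg^{k,t}\qquad\text{with }|\alpha_t|\le3 .$$

Since $g^{k,s}=g^{k+1,0}$, we move the term $t=s$ to the next outer iteration. Parseval's identity then gives

$$I_2=\frac1s\sum_{k\ge1}\sum_{t=0}^{s-1}\sum_{j>-k}w_kw_{k+j}\,(\gamma_{k,t,j}+\tilde Q_j)\,\langle g^{k,t},x^{k+j}\rangle,$$

where

$$\gamma_{k,t,j}=\alpha_tp_j+1_{\{t=0\}}\,\alpha_s\frac{w_{k-1}}{w_k}p_{j+1}.$$

We have $|\gamma_{k,t,j}|\le b_j\le\tilde Q_j$. So the coefficient of each inner product lies in $[0,2\tilde Q_j]$. This nonnegativity is the purpose of $Q$: it lets us apply

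$$\langle g^{k,t},x^{k+j}\rangle\le F^*(g^{k,t})+F(x^{k+j})$$

term by term. We obtain

$$I_2\le2\Big(\sum_j\tilde Q_j\Big)\sum_kD_k\le C\omega_0T_0 .$$

*Bound on $I_3$.* By (15) and (17),

$$\hat g=-(\zeta-1)\hat x-\mathbf A^\top J\hat\lambda-\beta(\zeta-1)\mathbf A^\top\mathcal K\mathbf A\hat x+e_1-\mathbf A^\top e_3 .$$

We pair each term with $(1-Q)\tilde x$, using that $1-Q$ is real and $\overline{(1+\zeta)}(\zeta-1)/2=\mathrm i\sin\omega$.

- The first term contributes zero, because its integrand is purely imaginary.
- For the second term, (16) gives $J\mathbf A\tilde x=\frac{\mathrm i\sin\omega}\beta J\hat\lambda-\frac{1+\bar\zeta}{2\sqrt\beta}e_2$. The first part contributes zero, and the second at most $2e\mathcal E$.
- By Lemma 3, the third term contributes at most $2\beta\int\rho(\omega)|\hat x|^2\,\frac{d\omega}{2\pi}$.
- The last two terms contribute at most $Ce\mathcal E$.

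Under condition (a), the integral vanishes. Under condition (b), (18) bounds its contribution by

$$\frac{4\beta}{\delta^3}\|(\zeta-1)\hat x\|^2\le C\frac{\beta^2}{\delta^3}\|\hat x\|^2+C\Delta .$$

Under condition (c), Young's inequality and (18) bound it by

$$\frac\sigma{\delta^2}\Big(\beta^{3/2}\|\hat x\|^2+\beta^{1/2}\|(\zeta-1)\hat x\|^2\Big)\le C\frac{\sigma\beta^{3/2}}{\delta^2}\|\hat x\|^2+C\Delta .$$

In all three cases,

$$I_3\le Cc\mu\|\hat x\|^2+C\Delta\le CcD_w+C\Delta .$$

**Step 4: Conclusion.** For small $c$, (20) gives $D_w\le C\omega_0T_0+C\Delta$. Since $w_k=1$ for $k\ge m$, (19) yields

$$T_m\le D_w+\frac1N\sum_kw_k^2E_k\le C\omega_0T_0+C\Delta .$$

Choose $\omega_0$ so that $C\omega_0\le1/4$, and then fix $c$ small enough for the requirements above. ∎

### Proof of Lemma 6

Near $\zeta=1$, use the analytic coordinate $\xi=2\sinh(\frac12\log\zeta)$. It satisfies $\xi^2=(\zeta-1)^2/\zeta$ and $\zeta=1+\xi+O(\xi^2)$. Moreover, $|\zeta|>1$ exactly when $\operatorname{Re}\xi>0$.

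We will choose $G$ so that $1$ is a simple eigenvalue, with eigenvector $\mathbf 1$. Since

$$M(\zeta)\circ(nG)=G+n\xi^2K(V/\zeta)\circ G,$$

this matrix has an analytic eigenvalue

$$\Lambda(\xi)=1+\xi^2\sum_{i,j}K(V/\zeta)_{ij}G_{ij}+O(\xi^4)=1+\varphi_0\xi^2+\varphi_1\xi^3+O(\xi^4).$$

It has an analytic left eigenvector $\ell(\xi)$ with $\ell(0)=\mathbf 1$.

*Case $W\ne W^\top$.* The Koebe function is injective on the unit disc, because $K(w)=K(w')$ is equivalent to $(w-w')(1-ww')=0$. By the holomorphic functional calculus, $V=K^{-1}(K(V))$ is a polynomial in $K(V)$. So $K(V)$ is not symmetric.

Hence $S=K(V)-K(V)^\top$ is a nonzero real skew-symmetric matrix with $S\mathbf 1=0$. Take

$$G=\frac{I+J}2+\frac{\mathrm iS}{4\|S\|}.$$

Its eigenvalues on $\mathbf 1^\perp$ lie in $[1/4,3/4]$, and

$$\operatorname{Im}\varphi_0=\frac{\sum_{i,j}S_{ij}^2}{8\|S\|}>0 .$$

*Case $W=W^\top$ with an eigenvalue $w\in(-1,0)$.* Let $v\perp\mathbf 1$ be a real unit eigenvector for $w$, and take $G=J+vv^\top/2$. The sum in $\Lambda$ equals $K(w/\zeta)/2$. So $\varphi_0$ is real, and

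$$\varphi_1=-\frac{w(1+w)}{2(1-w)^3}>0 .$$

In both cases, it suffices to find a small $\xi$ with $\operatorname{Re}\xi>0$ that solves

$$\xi^2+a\big(1-1/\zeta(\xi)\big)+t^2\Lambda(\xi)=0 .$$

Substitute $\xi=t\upsilon$ and $a=t\alpha$, and divide by $t^2$. The resulting equation is analytic in $(\upsilon,t,\alpha)$ near $(\mathrm i,0,0)$, and reduces to $\upsilon^2+1=0$ at $t=\alpha=0$. The implicit function theorem gives an analytic solution $\upsilon(t,\alpha)$. Thus the root $\xi(t,a)$ satisfies $\xi(t,a)=\xi(t,0)+O(a)$, uniformly for small $t$ and small $a/t$.

For $a=0$, expanding $\xi=\mathrm it\sqrt{\Lambda(\xi)}$ gives

$$\xi(t,0)=\mathrm it-\frac{\mathrm i\varphi_0}2t^3+\frac{\varphi_1}2t^4+O(t^5).$$

For small $t$, the real part is at least a positive multiple of $t^3$ in the first case, and of $t^4$ in the second. These exponents equal $2/(1-q)$ for $q=1/3$ and $q=1/2$, respectively.

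Therefore, if $t_0$ and $c_0$ are small enough, then $\operatorname{Re}\xi(t,a)>0$ and $\ell(\xi)^\top\mathbf 1\ne0$ whenever $0<t\le t_0$ and $0<a\le c_0t^{2/(1-q)}$. ∎
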